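# A one-pass algorithm with asymptotically optimal storage for null vector computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang's LSQRNV algorithm computes a numerical null vector of a large matrix $A$ while keeping only one linear combination of the Lanczos vectors. We ask how many combinations must be kept in order to lose almost nothing. We work in exact arithmetic with deterministic one-pass methods, which run the Lanczos bidiagonalization once, form no other products with $A$, and store $m$ linear combinations of the Lanczos vectors. Let $1+\delta_m$ be the best factor by which such a method can approximate the minimum of $\|Ax\|^2/\|x\|^2$ over the Krylov subspace, at every step and for every matrix and initial vector. We prove that $\delta_m=\exp(-2\pi\sqrt m+O(\log m))$. Thus $(1+o(1))\log^2(1/\delta)/(4\pi^2)$ vectors are necessary and sufficient for relative accuracy $\delta$. The upper bound is attained by a new algorithm, LBDNV, and does not depend on spectral gaps, the condition number or the number of steps. We also show that the best LSQRNV iterate attains the geometric mean of the extreme Ritz values, that the best LSMR-based iterate is within a factor two of the smallest Ritz value, and that both bounds are sharp.

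**Key words.** null vector, smallest singular value, Lanczos bidiagonalization, limited memory, rational approximation

**MSC codes.** 65F10, 65F15, 41A20

## 1. Introduction

A numerical null vector of $A\in\mathbb R^{M\times N}$ is a vector $x\ne0$ for which
$$\rho(x)=\|Ax\|^2/\|x\|^2$$
is small. Such vectors certify rank deficiency and give estimates of the condition number. For large matrices they are sought in a Krylov subspace of $A^TA$. The best choice there is the Ritz vector for the smallest Ritz value, but forming it normally requires either all the Lanczos vectors or a second run of the Lanczos process.

Several methods avoid both. Huang [8] proposes LSQRNV, which applies LSQR [12] to $\min_z\|y-A^Tz\|$ and keeps only the residual, and analyzes it under a gap in the singular values. Avron, Druinsky and Toledo [1] monitor $\rho$ along the errors of LSQR for $Ax=Ay$. They report good estimates of the smallest singular value, but state that they cannot prove bounds on their quality. Stathopoulos and Orginos [14] maintain a small window of combinations of Lanczos vectors, and observe the convergence of unrestarted Lanczos experimentally. The closest theoretical work is by Casulli, Kressner and Shao [2], building on Casulli and Simunec [3]. They compress the Lanczos basis by rational Krylov subspaces and prove that the Ritz values change little. Their storage estimate grows with the logarithm of the reciprocal of a relative spectral gap.

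In this paper, we determine how much storage is needed when nothing is assumed about the spectrum. Consider deterministic methods that run the Lanczos bidiagonalization once, in exact arithmetic, and keep $m$ linear combinations of the Lanczos vectors (Definition 2.1). Let $\delta_m$ be the smallest relative error in the smallest Ritz value that such a method can guarantee with a vector that it holds. We prove that
$$\frac{e^{-2\pi\sqrt{m+1}}}{25(m+2)^2}\;\le\;\delta_m\;\le\;C\,m^9e^{-2\pi\sqrt m},\qquad m\ge3,\tag{1.1}$$
with an absolute constant $C$. The upper bound holds at every step, however small the Ritz value is. The lower bound holds already for matrices of condition number below 4. We know of no earlier upper bound free of spectral quantities, and of no earlier lower bound, for this problem.

Our starting point is that the LSQRNV iterate is a resolvent vector of the projected matrix at the shift zero. Resolvent vectors at any fixed shifts can be updated without error, as in multishift solvers and in [3]. The difficulty is that the shifts must cluster at the smallest Ritz value, which keeps moving, and each change of a shift loses information. We move a shift only when it leaves a prescribed cell, and show that the total loss is then bounded independently of the number of steps. The tapered spacing of the cells comes from rational approximation near a singularity; see Ganelius [6], Stahl [13], and Trefethen, Nakatsukasa and Weideman [15].

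Section 2 defines one-pass methods and presents LBDNV. Section 3 analyzes its accuracy, and section 4 proves the lower bound. Section 5 treats very small storage, including LSQRNV and the estimator of [1]. Section 6 gives conclusions.

## 2. The LBDNV algorithm

### 2.1. One-pass methods

Let $H=A^TA$ and $\|y\|=1$. Starting from $v_1=y$ and $\beta_0=0$, the Lanczos bidiagonalization (LBD) [7] generates orthonormal sequences $u_k$ and $v_k$ by
$$Av_k=\alpha_ku_k+\beta_{k-1}u_{k-1},\qquad A^Tu_k=\alpha_kv_k+\beta_kv_{k+1}.$$
Step $k$ produces $v_k$ and $\alpha_k$. It exists if $\gamma_j:=\alpha_j\beta_j\neq0$ for all $j<k$. Put $V_k=[v_1,\dots,v_k]$, let $\mathcal V_k=\mathcal K_k(H,y)$ be its range, and set $\mathcal V_0=\{0\}$. The matrix $T_k=V_k^THV_k$ is tridiagonal, with diagonal entries $\alpha_j^2+\beta_{j-1}^2$ and off-diagonal entries $\gamma_j$. In particular,
$$x^THv_{k+1}=\gamma_k\,x^Tv_k,\qquad x^THv_j=0\qquad(x\in\mathcal V_k,\ j>k+1).\tag{2.1}$$
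Let $\theta_k$ and $\Theta_k$ be the smallest and largest eigenvalues of $T_k$, so that $\theta_k=\min_{\mathcal V_k}\rho$. Since $\det T_k=\prod_j\alpha_j^2$, we have $\theta_k=0$ exactly when $\alpha_k=0$, and then step $k$ is the last one.

**Definition 2.1.** A *one-pass method with $m$ vectors* sets $\mathcal S_0=\{0\}$ and chooses at step $k$ a subspace
$$\mathcal S_k\subseteq\mathcal E_k:=\mathcal S_{k-1}\oplus\operatorname{span}\{v_k\},\qquad\dim\mathcal S_k\le m.$$
The coordinates of $\mathcal S_k$ in the basis $V_k$ may be any deterministic function of $T_k$. The method has *accuracy $\delta$* if
$$\Lambda_k:=\min_{0\ne x\in\mathcal E_k}\rho(x)\le(1+\delta)\,\theta_k$$
for all $A$, $y$ and $k$. We write $\delta_m$ for the infimum of the accuracies of these methods, with $\delta_m=\infty$ if none has finite accuracy.

The working vectors of the LBD process are not counted in $m$, and scalar storage is unrestricted. Further products with $A$ are excluded. A second pass, for example, recovers the Ritz vector exactly at twice the cost.

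### 2.2. The LBDNV algorithm: a pseudocode

For $m\ge3$, set
$$p=m-2,\qquad s(t)=p\,e^{2\pi(\sqrt t-\sqrt p)}\quad(t\ge0).$$
For $0\le t\le p-\frac12$ we have
$$e^{\pi/(2\sqrt p)}\le s(t+\tfrac12)/s(t)\le e^{\sqrt2\pi}.\tag{2.2}$$
The *compression* of $H$ to a subspace is the operator $PH$ restricted to it, where $P$ is the orthogonal projector onto the subspace.

**Algorithm 2.1 (LBDNV: the LBD-based null vector algorithm).**

1. Set $\mathcal S_0=\{0\}$ and $\zeta_0=0$. For $k=1,2,\dots$, perform lines 2–5.
2. Perform step $k$ of the LBD process, and form the compression $H_k$ of $H$ to $\mathcal E_k$.
3. Compute and report the smallest eigenpair $(\Lambda_k,\tilde x_k)$ of $H_k$. Stop if $\Lambda_k=0$.
4. For $i=1,\dots,p$: if $k=1$ or $1-\zeta_i/\Lambda_k\notin(s(i-1),s(i))$, *reset* $\zeta_i=(1-s(i-\frac12))\Lambda_k$.
5. By any fixed rule, choose $\mathcal S_k\subseteq\mathcal E_k$ of dimension $\min\{k,m\}$ containing $\tilde x_k$ and $(H_k-\zeta_iI)^{-1}v_k$ for $i=0,\dots,p$.

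The numbers $\zeta_0,\dots,\zeta_p$ in line 5 are the *shifts at step $k$*. They are all smaller than $\Lambda_k$. Since $\tilde x_k$ is kept, $\Lambda_k$ is nonincreasing.

By (2.1), $H_k$ can be formed from small matrices of the previous step. Line 5 removes at most one direction from an orthonormal basis, which takes one Householder reflection. A step therefore adds $O(mN+m^3)$ operations to the LBD process.

## 3. Accuracy analysis of LBDNV

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We first show that a shift loses nothing as long as it is not moved.

**Lemma 3.1.** *Let $0\le a<b$, and let $\zeta$ be a shift at each of the steps $a+1,\dots,b$. Let $G_b$ be the compression of $H$ to $\mathcal F_b=\mathcal S_a\oplus\operatorname{span}\{v_{a+1},\dots,v_b\}$. Then $G_b-\zeta I$ is positive definite and $(G_b-\zeta I)^{-1}v_b\in\mathcal S_b$.*

*Proof.* For $b=a+1$ we have $G_b=H_b$, and the claim follows from line 5. Suppose it holds for $b=k$, and put
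$$\xi=v_{k+1}-\gamma_k(G_k-\zeta I)^{-1}v_k\in\mathcal E_{k+1}.$$
By (2.1), $x^T(H-\zeta I)\xi=0$ for all $x\in\mathcal F_k$. Also $d=\xi^T(H-\zeta I)\xi>0$, because $\zeta<\Lambda_{k+1}$. Hence $G_{k+1}-\zeta I$ is positive definite and $(G_{k+1}-\zeta I)\xi=dv_{k+1}$. Since $\xi$ and $v_{k+1}$ lie in $\mathcal E_{k+1}\subseteq\mathcal F_{k+1}$, we also have $(H_{k+1}-\zeta I)\xi=dv_{k+1}$. Thus $\xi\in\mathcal S_{k+1}$. ∎

If a single threshold $\zeta$ is prescribed in advance, the same argument shows that one stored vector detects the first step with $\theta_k\le\zeta$. This is the classical negative curvature test of the conjugate gradient method. More vectors are needed only because the level of $\theta_k$ is unknown.

Now fix a step $K$ with $\theta_K>0$. For $0\le k\le K$ define
$$\mathcal W_k=\mathcal S_k\oplus\operatorname{span}\{v_{k+1},\dots,v_K\},\qquad\mu_k=\min_{\mathcal W_k}\rho.$$
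The spaces $\mathcal W_k$ decrease with $k$. Hence $\mu_k$ is nondecreasing, $\mu_0=\theta_K$, and $\mu_k\le\Lambda_{k+1}$ for $k<K$. For $\xi,\eta>0$ put
$$\psi(\xi,\eta)=\frac{|\sqrt\xi-\sqrt\eta|}{\sqrt\xi+\sqrt\eta}=\frac{|\xi-\eta|}{(\sqrt\xi+\sqrt\eta)^2}.$$
The next lemma bounds the total loss over any number of steps during which some of the shifts stay fixed.

**Lemma 3.2.** *Let $0\le a<b\le K$ and $\mu=\mu_a$. Suppose that $E$, $\zeta_*$ and all elements of a set $Z$ are shifts at each of the steps $a+1,\dots,b$. Suppose also that $\zeta_*<\mu<E$, that $Z\subset(-\infty,E)\setminus\{\zeta_*,\mu\}$, and that*
$$\Pi:=\prod_{\zeta\in Z}\psi(E-\zeta,E-\mu)\le\tfrac14.$$
*Then $b<K$ and*
$$\mu_b-\mu\le16\,\Pi^2\,\frac{(\mu-\zeta_*)^2}{E-\zeta_*}.\tag{3.1}$$

*Proof.* By Lemma 3.1, the spectrum of $G=G_b$ lies in $(E,\infty)$. If $b=K$, then $\mathcal F_b=\mathcal W_a$ and $\mu>E$, a contradiction.

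Let $x$ be a unit minimizer of $\rho$ on $\mathcal W_a$, and let $x'$ be its orthogonal projection onto $\mathcal F_b$. We have $(H-\mu I)x\perp\mathcal W_a$. By (2.1), $x'$ is therefore a multiple of $(G-\mu I)^{-1}v_b$.

With $w^2=E-t$, form the Chebyshev–Markov rational function
$$R(t)=\tfrac12\big(B(w)+B(-w)\big),\qquad B(w)=\prod_{\zeta\in Z}\frac{\sqrt{E-\zeta}-w}{\sqrt{E-\zeta}+w}.$$
It is a polynomial in $t$ of degree at most $|Z|$, divided by $\prod_{\zeta\in Z}(t-\zeta)$. For $t\ge E$, $w$ is purely imaginary, so $|R(t)|\le1$. Since $B(-w)=1/B(w)$, we have $|R(\mu)|\ge1/(2\Pi)$. Put
$$r(t)=\frac{\mu-\zeta_*}{t-\zeta_*}\,\frac{R(t)}{R(\mu)},\qquad h=r(G)x'.$$
As $r(\mu)=1$, the function $(1-r(t))/(t-\mu)$ is a linear combination of the functions $1/(t-\zeta)$ with $\zeta\in Z\cup\{\zeta_*\}$. Lemma 3.1 then gives $x'-h\in\mathcal S_b$, so $x-h\in\mathcal W_b$.

For $t\ge E$,
$$|r(t)|\le2\Pi\le\tfrac12,\qquad(t-\mu)r(t)^2\le4\Pi^2\frac{(\mu-\zeta_*)^2}{E-\zeta_*}.$$
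Thus $\|x-h\|\ge\frac12$, and
$$(x-h)^T(H-\mu I)(x-h)=h^T(G-\mu I)h\le4\Pi^2\frac{(\mu-\zeta_*)^2}{E-\zeta_*}.$$
Dividing by $\|x-h\|^2$ proves (3.1). ∎

To estimate $\Pi$, introduce $\Phi(v)=2\log\coth(|v|/4)$, so that $\psi(\xi,\eta)^2=e^{-\Phi(\log(\xi/\eta))}$. The following calculation, of the type used in [6], is the source of the constant $2\pi$ in both bounds of (1.1).

**Lemma 3.3.** *For $t_0\ge0$, the function $f(t)=\Phi(2\pi\sqrt t-2\pi\sqrt{t_0})$ increases on $[0,t_0)$, decreases on $(t_0,\infty)$, and satisfies*
$$2\pi\sqrt{t_0}\le\int_0^\infty f(t)\,dt\le2\pi\sqrt{t_0}+1.$$

*Proof.* The monotonicity is clear. The series $\Phi(v)=4\sum_{n\text{ odd}}e^{-n|v|/2}/n$ gives
$$\int_{\mathbb R}\Phi=2\pi^2,\qquad\int_0^\infty v\Phi(v)\,dv=16\sum_{n\text{ odd}}n^{-3}\le2\pi^2.$$
With $u=2\pi\sqrt{t_0}$ and $v=2\pi\sqrt t$, the evenness of $\Phi$ yields
$$\int_0^\infty f\,dt=\frac1{2\pi^2}\int_0^\infty v\,\Phi(v-u)\,dv=u+\frac1{2\pi^2}\int_0^\infty v\,\Phi(v+u)\,dv.$$
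The last term lies in $[0,1]$. ∎

**Lemma 3.4.** *Let $p$ be sufficiently large, and let $g_i\in(s(i-1),s(i))$ for $1\le i\le p$. For $s(1)\le\eta<1$, define $l$ by $s(l-1)\le\eta<s(l)$. Then $2\le l\le p-1$ and*
$$\prod_{i\ne l,\,l+1}\psi(g_i,\eta)^2\le C\,p^5e^{-2\pi\sqrt p}/\eta.$$

*Proof.* The range of $l$ follows from $s(1)\le\eta<1<s(p-1)$. Write $\eta=s(t_0)$ and $g_i=s(t_i)$, where $l-1\le t_0<l$ and $i-1<t_i<i$. By the monotonicity of $f$,
$$f(t_i)\ge\int_{i-2}^{i-1}f\quad(2\le i\le l-1),\qquad f(t_i)\ge\int_i^{i+1}f\quad(i\ge l+2).$$
Lemma 3.3 therefore gives
$$\sum_{i\ne l,\,l+1}f(t_i)\ge2\pi\sqrt{t_0}-\int_{l-2}^{l+2}f-\int_p^\infty f.$$

For $t\le p+1$, the inequality $\coth x\le1+1/x$ implies $f(t)\le\log p+2\log(1+C/|t-t_0|)$. So the first integral is at most $4\log p+C$.

For the second integral, note that $\Phi(v)\le Ce^{-v/2}$ for $v\ge1$, and that $2\pi\sqrt p-u=\log(p/\eta)\ge\log p$ for $u=2\pi\sqrt{t_0}$. Hence
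$$\int_p^\infty f\le C\int_{2\pi\sqrt p}^\infty v\,e^{-(v-u)/2}\,dv\le C.$$
The product is thus at most $Cp^4e^{-u}$, and $e^{-u}=pe^{-2\pi\sqrt p}/\eta$. ∎

These lemmas lead to the first main result.

**Theorem 3.5.** *There are absolute constants $m_0$ and $C$ such that, for $m\ge m_0$, LBDNV satisfies*
$$\theta_K\le\rho(\tilde x_K)\le\big(1+Cm^9e^{-2\pi\sqrt m}\big)\,\theta_K$$
*for every matrix $A$, every unit vector $y$ and every step $K$.*

*Proof.* The first inequality is immediate. Suppose first that $\theta_K=0$; the case $K=1$ is trivial. Lemma 3.1 with $a=0$ and $\zeta=0$ shows that $\mathcal E_K$ contains $v_K-\gamma_{K-1}V_{K-1}T_{K-1}^{-1}e_{K-1}$. This vector is $H$-orthogonal to $\mathcal V_{K-1}$. Since $T_K$ is singular and $T_{K-1}$ is not, it is a null vector of $A$, and $\Lambda_K=0$.

From now on let $\theta_K>0$, let $p$ be large, and put $\eta_{\min}=p^6e^{-2\pi\sqrt p}\le\frac12$.

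*Division into phases.* Start with $a=0$. Given $a<K$, put
$$\Lambda=\Lambda_{a+1},\qquad\mu=\mu_a,\qquad\eta=1-\mu/\Lambda\in[0,1).$$
If $\eta\le\eta_{\min}$, we stop. Otherwise let $j$ be the largest integer with $s(j)\le\eta/(16p^2)$; then $1\le j<p$. Let $b\le K$ be maximal such that none of $\zeta_j,\dots,\zeta_p$ is reset at the steps $a+2,\dots,b$. The steps $a+1,\dots,b$ form a *phase*, after which we repeat the construction with $a$ replaced by $b$. We show next that $b<K$, so the construction always ends with $\eta\le\eta_{\min}$.

*The loss in one phase.* Take the shifts at step $a+1$ and put $g_i=1-\zeta_i/\Lambda$. Let $l$ be as in Lemma 3.4, so that $l>j$. Choose
$$E=\zeta_j,\qquad\zeta_*=\max\{0,\zeta_{l+1}\},\qquad Z=\{\zeta_i:\ i>j,\ i\ne l,l+1\}.$$
These are shifts throughout the phase. Since $g_j<\eta<g_{l+1}$, we have $\zeta_*<\mu<E$. The cells are disjoint, so the elements of $Z$ are distinct, smaller than $E$, and different from $\mu$ and $\zeta_{l+1}$. If $\zeta_*=0$, then $g_i>1$ for $i>l+1$ and $g_i<1$ for $i<l$, so again $\zeta_*\notin Z$.

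Put $\tau=g_j$, so that $2\sqrt{\tau/\eta}\le1/(2p)$. For $i>j$, the inequality $\sqrt{x-\tau}\ge\sqrt x-\sqrt\tau$ gives
$$\psi(E-\zeta_i,E-\mu)=\psi(g_i-\tau,\eta-\tau)\le\big(1-\tfrac1{2p}\big)^{-2}\psi(g_i,\eta).$$
For $i\le j$ we have $\psi(g_i,\eta)\ge1-\frac1{2p}$. As $(1-\frac1{2p})^{-2p}\le4$, Lemma 3.4 yields
$$\Pi^2\le Cp^5e^{-2\pi\sqrt p}/\eta\le C/p\le\tfrac1{16}.$$
So Lemma 3.2 applies, and $b<K$.

Since $\zeta_*\ge0$ and $E\ge\Lambda/2$,
$$\frac{\mu-\zeta_*}{E-\zeta_*}\le\frac\mu E\le2(1-\eta).$$
Moreover $(\mu-\zeta_*)/\mu\le C\eta$. Indeed, the left side is at most 1, and for $\eta\le\frac12$ it is at most $2s(l+1)\le C\eta$ by (2.2). Inserting these bounds in (3.1), we obtain
$$\mu_b/\mu_a\le1+Cp^5e^{-2\pi\sqrt p}\,(1-\eta).\tag{3.2}$$

*The number of phases.* Suppose that $\zeta_i$ is reset when the reported value is $\Lambda'$, and next reset when it is $\Lambda''$. With $g=s(i-\frac12)$, the quantity $1-\zeta_i/\Lambda_k$ has moved by $|1-g|(\Lambda'/\Lambda''-1)$ between these two steps. By (2.2), it must move by at least $cp^{-1/2}g$ to leave its cell. Hence
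$$\Lambda'/\Lambda''\ge1+cp^{-1/2}\min\{g,1\}.\tag{3.3}$$

Denote the values of $\Lambda$, $\mu$, $\eta$ in the $n$th phase by $\Lambda^{(n)}$, $\mu^{(n)}$, $\eta_n$, and put
$$\chi_n=\Lambda^{(n)}/\mu^{(n)}-1,\qquad\text{so that}\qquad\eta_n=\frac{\chi_n}{1+\chi_n}.$$
Both $\chi_n$ and $\eta_n$ are nonincreasing. Phase $n$ ends because some $\zeta_i$ with $i\ge j$ is reset at the following step. By (2.2) and the maximality of $j$, this index satisfies $s(i-\frac12)\ge c\,\eta_n/p^2$.

Suppose that phase $n'=n+p+1$ exists. Two of the $p+1$ phases $n,\dots,n+p$ are ended by the same index $i$. By (3.3),
$$\frac{1+\chi_n}{1+\chi_{n'}}\ge\frac{\Lambda^{(n)}}{\Lambda^{(n')}}\ge1+cp^{-5/2}\eta_{n'},\qquad\text{that is,}\qquad\chi_n\ge(1+cp^{-5/2})\,\chi_{n'}.$$
Each interval $[2^\nu,2^{\nu+1})$, $\nu\in\mathbb Z$, therefore contains $\chi_n$ for at most $Cp^{7/2}$ values of $n$. Since $\chi_n>\eta_{\min}>e^{-2\pi\sqrt p}$,
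$$\sum_n(1-\eta_n)=\sum_n\frac1{1+\chi_n}\le Cp^{7/2}\sum_{\nu\ge-C\sqrt p}\frac1{1+2^\nu}\le Cp^4.$$

*Conclusion.* Let $a$ be the index at which the construction stops. Multiplying (3.2) over all phases gives $\mu_a\le\theta_K\exp(Cp^9e^{-2\pi\sqrt p})$. Finally, $\Lambda_K\le\Lambda_{a+1}\le\mu_a/(1-\eta_{\min})$. Since $p=m-2$, the theorem follows. ∎

## 4. Optimality of LBDNV

We now show that no one-pass method improves on the exponent in Theorem 3.5. The examples differ only in their last entry, which a method sees after it has chosen what to store.

For $N\ge2$ and $a,\alpha>0$, let $A_N(a,\alpha)$ be the $N\times N$ upper bidiagonal matrix with diagonal $a,\dots,a,\alpha$ and all superdiagonal entries $-1$. With $y=e_1$, the LBD process gives $v_j=\pm e_j$, $\beta_j=1$ for $j<N$, and the diagonal entries as the $\alpha_j$.

**Theorem 4.1.** *Let $m\ge1$ and*
$$0\le\delta<\frac{e^{-2\pi\sqrt{m+1}}}{25(m+2)^2}.$$
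*For all sufficiently large $N$ and every one-pass method with $m$ vectors, there is a matrix $A=A_N(2,\alpha)$ of condition number below 4 for which $\Lambda_N>(1+\delta)\theta_N$ when $y=e_1$.*

*Proof.* The matrix $T_{N-1}$, and hence the space $\mathcal E_N$, does not depend on $\alpha$. Put
$$D(x,x')=\sum_{j<N}(x_{j+1}-x_j)(x'_{j+1}-x'_j),\qquad D(x)=D(x,x).$$
Expanding the squares gives
$$\|Ax\|^2=\|x\|^2+x_1^2+2D(x)+(\alpha^2-2)x_N^2.\tag{4.1}$$

*A family of eigenvectors.* For $0<w\le\frac15$, define
$$q=\frac{1-w}{1+w}\in[\tfrac23,1),\qquad\lambda=5-2(q+q^{-1})=1-\frac{8w^2}{1-w^2}\in[\tfrac23,1).$$
Let $x$ have the entries
$$x_j=q^{N-j}-\frac{2-q^{-1}}{2-q}\,q^{N+j}>0.$$
The matrix $H$ has diagonal $4,5,\dots,5,1+\alpha^2$ and off-diagonal entries $-2$. Substitution shows that the first $N-1$ equations of $Hx=\lambda x$ hold. The last one holds for $\alpha^2=\lambda-1+2x_{N-1}/x_N$, which tends to $4-2/q\in[1,2)$ as $N\to\infty$.

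For large $N$ this defines $\alpha\in(0,2)$. Since $x$ is positive and the off-diagonal entries of $H$ are negative, $\theta_N=\lambda$. The condition number of $A$ is at most $3/\sqrt{2/3}<4$. If $x$ and $x'$ correspond to $w$ and $w'$, summing geometric series gives, as $N\to\infty$,
$$\|x\|^2\to\frac{(1+w)^2}{4w},\qquad D(x,x')\to\frac{(1-q)(1-q')}{1-qq'}=\frac{2ww'}{w+w'}.\tag{4.2}$$

*A consequence of accuracy.* Take
$$w_i=\tfrac15e^{\pi(\sqrt i-\sqrt{m+1})},\qquad i=0,\dots,m+1,$$
and note that $\delta<w_0^2$. Suppose that $\Lambda_N\le(1+\delta)\theta_N$ for all the $m+2$ corresponding matrices.

For each of them, some $\tilde x\in\mathcal E_N$ has $\rho(\tilde x)\le\lambda+\delta<1$. By (4.1), $\tilde x_N\neq0$. Scale $\tilde x$ so that $h=x-\tilde x$ has last entry zero. Using (4.1) again,
$$2D(h)+(1-\lambda)\|h\|^2\le h^T(H-\lambda I)h=\tilde x^T(H-\lambda I)\tilde x\le2\delta(\|x\|^2+\|h\|^2).$$
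Since $1-\lambda\ge8w^2\ge2\delta$, we obtain $D(h)\le\delta\|x\|^2$.

We attach the superscript $(i)$ to the vectors belonging to $w_i$. As $\dim\mathcal E_N\le m+1$, there is a nontrivial relation $\sum_ic_i\tilde x^{(i)}=0$. Hence
$$D\Big(\sum_ic_ix^{(i)}\Big)=D\Big(\sum_ic_ih^{(i)}\Big)\le(m+2)\,\delta\sum_ic_i^2\|x^{(i)}\|^2.$$
So the Gram matrix $\Gamma_N$ of the vectors $x^{(i)}/\|x^{(i)}\|$ with respect to $D$ satisfies
$$\lambda_{\min}(\Gamma_N)\le(m+2)\delta.\tag{4.3}$$

*The limiting Gram matrix.* By (4.2), $\Gamma_N$ tends to a diagonal scaling $\Gamma$ of the positive definite Cauchy matrix $[1/(w_i+w_j)]$. The $i$th diagonal entry of the inverse of this Cauchy matrix is $2w_i\prod_{j\ne i}\big(\frac{w_i+w_j}{w_i-w_j}\big)^2$. Therefore
$$(\Gamma^{-1})_{ii}=\frac{(1+w_i)^2}{4w_i^2}\exp\Big(\sum_{j\ne i}f(j)\Big),$$
where $f$ is the function of Lemma 3.3 with $t_0=i$. By monotonicity,
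$$\sum_{j\ne i}f(j)\le\int_0^\infty f\le2\pi\sqrt i+1.$$
It follows that $(\Gamma^{-1})_{ii}\le9e\cdot e^{2\pi\sqrt{m+1}}<25e^{2\pi\sqrt{m+1}}$. Thus
$$\lambda_{\min}(\Gamma)\ge\frac1{\operatorname{tr}\Gamma^{-1}}\ge\frac{e^{-2\pi\sqrt{m+1}}}{25(m+2)}>(m+2)\delta,$$
which contradicts (4.3) for large $N$. ∎

The proof uses only the last step, so knowing the number of steps in advance does not help. Theorems 3.5 and 4.1 together determine the storage requirement.

**Corollary 4.2.** *As $\delta\to0$, the least $m$ for which some one-pass method has accuracy $\delta$ is*
$$m=\frac{\log^2(1/\delta)}{4\pi^2}+O\big(\log(1/\delta)\log\log(1/\delta)\big),$$
*and LBDNV attains this value up to the remainder term.*

## 5. Accuracy with very small storage

Define
$$x_j=\operatorname*{arg\,min}_{x\in y+H\mathcal V_{j-1}}\|x\|,\qquad z_j=\operatorname*{arg\,min}_{x\in y+H\mathcal V_{j-1}}\|Ax\|.$$
The vector $x_j\in\mathcal V_j$ is the LSQRNV iterate, numbered $j-1$ in [8]. The vector $z_j$ is the residual of LSMR [5] for $\min_z\|y-A^Tz\|$. It is also the error of LSQR for $Ax=Ay$, which is the vector monitored in [1].

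Both vectors are nonzero, since $y\notin H\mathcal V_{j-1}$. The condition $x_j\perp H\mathcal V_{j-1}$ makes $x_j$ a multiple of $V_jT_j^{-1}e_j$ if $\theta_j>0$, and a null vector of $A$ if $\theta_j=0$. We first show that this vector cannot be dispensed with.

**Proposition 5.1.** *Every one-pass method of finite accuracy has $x_k\in\mathcal S_k$ whenever $\theta_k>0$. Moreover, $\delta_1=\infty$.*

*Proof.* Continue the given coefficients by $\beta_k=1$ and $\alpha_{k+1}=0$; a bidiagonal matrix with $y=e_1$ realizes them. Then $\theta_{k+1}=0$, so $\mathcal E_{k+1}$ must contain the null vector $v_{k+1}-\gamma_kV_kT_k^{-1}e_k$, which is unique up to scaling. Thus $V_kT_k^{-1}e_k\in\mathcal S_k$, and this property depends only on $T_k$.

Now let $m=1$, $A=A_N(1,1)$ and $y=e_1$. By the first part, $\mathcal E_N$ consists of the vectors $x=(a,\dots,a,b)^T$. For these,
$$\|Ax\|^2=(a-b)^2+b^2\ge(a^2+b^2)/3,$$
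so $\Lambda_N\ge1/(3N)$. The vector $(N,N-1,\dots,1)^T$ shows that $\theta_N\le3/N^2$. ∎

Thus a one-vector method that never misses an exact null vector in the Krylov subspace must store the LSQRNV iterate. The next theorem quantifies what that iterate achieves without a gap, and what is gained by also forming $z_j$. The first part uses the averaging device of Kröger [9]. The second is related to the test conditions for weighted Hardy inequalities [11] and for birth–death processes [4].

**Theorem 5.2.** *For every $A$, $y$ and $k$,*
$$\min_{j\le k}\rho(x_j)\le\sqrt{\theta_k\Theta_k},\qquad\min_{j\le k}\rho(z_j)\le2\theta_k.\tag{5.1}$$
*In particular, $\delta_3\le1$.*

*Proof.* If $\theta_k=0$, then $Ax_k=Az_k=0$. Assume $\theta_k>0$, and put
$$\omega_j=\|Ax_j\|^{-2},\qquad t_j=\omega_1+\dots+\omega_j,\qquad r_j=\|x_j\|^2,\qquad\nu_j=r_j-r_{j+1},$$
with $t_0=0$ and $r_{k+1}=0$. Since $x_j\perp H\mathcal V_{j-1}$, for $i<j$ we have $x_i^THx_j=0$ and $x_i^Tx_j=r_j$. Hence the $x_j$ form a basis of $\mathcal V_k$, and all $\nu_j$ are positive.

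Write $x=\sum_j\omega_jh_jx_j$ and $F_n=\sum_{j\le n}\omega_jh_j$, with $F_0=0$. Then
$$\|Ax\|^2=\sum_j\omega_jh_j^2,\qquad\|x\|^2=\sum_n\nu_nF_n^2.\tag{5.2}$$
The space $y+H\mathcal V_{j-1}$ is the affine hull of $x_1,\dots,x_j$. Minimizing $\|Ax\|$ over it gives the familiar smoothing formula
$$z_j=t_j^{-1}\sum_{i\le j}\omega_ix_i.\tag{5.3}$$

*The first bound.* Let $\Gamma=[\sqrt{\omega_i\omega_j}\,r_{\max(i,j)}]$ be the Gram matrix of the $H$-orthonormal vectors $\sqrt{\omega_j}\,x_j$. Then $\Gamma_{jj}=1/\rho(x_j)$, and $J=\Gamma^{-1}$ has the same eigenvalues as $T_k$. The matrix $J$ is tridiagonal, because $[r_{\max(i,j)}]=U\operatorname{diag}(\nu_j)U^T$, where $U$ is the upper triangular matrix of ones and $U^{-1}$ is bidiagonal.

Let $\xi$ be a real unit eigenvector of $J$ for $\theta_k$, and put $\xi(\varphi)=(\xi_je^{\mathrm ij\varphi})_j$. Then $\xi(\varphi)^*J\xi(\varphi)=d_0-d_1\cos\varphi$, where $d_0-d_1=\theta_k$ and $0<d_0+d_1\le\Theta_k$. By the Cauchy–Schwarz inequality, $\xi(\varphi)^*\Gamma\xi(\varphi)\ge1/(d_0-d_1\cos\varphi)$. Averaging over $\varphi\in[0,2\pi]$ gives
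$$\max_j\Gamma_{jj}\ge\sum_j\xi_j^2\Gamma_{jj}\ge(d_0^2-d_1^2)^{-1/2}\ge(\theta_k\Theta_k)^{-1/2}.$$

*The second bound.* Let $\hat\rho=\min_{j\le k}\rho(z_j)$. By (5.2) and (5.3),
$$\hat\rho\sum_n\nu_n\min(t_n,t_j)^2\le t_j,\qquad j\le k.\tag{5.4}$$
Let $x$ minimize $\rho$ on $\mathcal V_k$. Since $\Gamma$ has positive entries, we may take all $h_j>0$ by Perron's theorem. Stationarity in (5.2) reads $h_j=\theta_k\sum_{n\ge j}\nu_nF_n$, so $h_j$ is decreasing. The piecewise linear function $F$ with $F(t_n)=F_n$ is therefore increasing and concave, and $F(t)/t$ is nonincreasing.

With $\bar t_j=(t_{j-1}+t_j)/2$, the numbers
$$\phi_j=\frac{F_j^2-F_{j-1}^2}{t_j^2-t_{j-1}^2}=h_j\,\frac{F(\bar t_j)}{\bar t_j}$$
are consequently positive and nonincreasing. Put $\phi_{k+1}=0$. Summation by parts gives
$$F_n^2=\sum_j(\phi_j-\phi_{j+1})\min(t_n,t_j)^2.$$
Multiplying (5.4) by $\phi_j-\phi_{j+1}\ge0$ and summing, we obtain
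$$\hat\rho\,\|x\|^2\le\sum_j\omega_j\phi_j\le\int_0^{t_k}F'(t)\frac{F(t)}t\,dt\le2\int_0^{t_k}F'(t)^2\,dt=2\|Ax\|^2.$$
The second inequality holds because $F(t)/t$ is convex on each interval $(t_{j-1},t_j)$. The third follows from the Cauchy–Schwarz inequality and Hardy's inequality $\int(F/t)^2\le4\int F'^2$. Thus $\hat\rho\le2\theta_k$.

Finally, $x_k\in\operatorname{span}\{x_{k-1},v_k\}$ and $z_k\in\operatorname{span}\{z_{k-1},x_k\}$. Storing $x_k$, $z_k$ and the best $z_j$ so far is therefore a one-pass method with three vectors. ∎

Since $\delta_m\le\delta_3\le1$ for $m\ge3$, Theorem 3.5 extends to the upper bound in (1.1) for all $m\ge3$.

**Example 5.3.** Both bounds in (5.1) are sharp. Take $A=A_N(a,a)$ with $a>1$, and $y=e_1$. As $N\to\infty$, the extreme singular values of this bidiagonal Toeplitz matrix tend to $a-1$ and $a+1$. Here $x_j=\xi/\|\xi\|^2$ with $\xi=(1,a,\dots,a^{j-1},0,\dots,0)^T$. Hence
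$$\rho(x_j)=\frac{a^2-1}{1-a^{-2j}}>a^2-1=\lim_{N\to\infty}\sqrt{\theta_N\Theta_N}.$$

Next, $\omega_j=(a^j-a^{-j})^2/(a^2-1)^2$, which gives $t_{j-1}\le a^{-2}t_j$. Together with $r_j\omega_j<1/(a^2-1)$, this yields
$$\frac1{\rho(z_j)}=\frac1{t_j}\sum_{i\le j}r_i\omega_i(t_i+t_{i-1})\le\frac{a^2+1}{(a^2-1)^2}.$$
Therefore $\liminf_{N\to\infty}\min_j\rho(z_j)/\theta_N\ge(a+1)^2/(a^2+1)$, which tends to 2 as $a\to1$.

In this example the relative residual $\|Ax_j\|/(\|A\|\|x_j\|)$ of LSQRNV always exceeds $\sqrt{(a-1)/(a+1)}$, although $\sigma_N/\sigma_1$ tends to $(a-1)/(a+1)$. Without the gap assumed in [8], LSQRNV can thus deliver only half of the available digits.

**Remark 5.4.** Theorem 5.2 gives a guarantee for the estimate $\hat\sigma=\min_{j\le k}\sqrt{\rho(z_j)}$ of [1], with $z_1=y$ included among the candidates. We use the following bound of Kuczyński and Woźniakowski [10, Theorem 4.2]. For a positive definite matrix of order $N$ and $y$ uniform on the unit sphere, the largest Ritz value from $\mathcal K_k$ has relative error above $\epsilon\in(0,1)$ with probability at most $1.648\sqrt N e^{-\sqrt\epsilon(2k-1)}$.

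Let $A$ have full column rank and $\kappa=\sigma_1/\sigma_N$. Applying this bound to $(\sigma_1^2+\sigma_N^2)I-H$, with $\epsilon/\kappa^2$ in place of $\epsilon$, we find that
$$\sigma_N\le\hat\sigma\le\sqrt{2(1+\epsilon)}\,\sigma_N$$
with probability at least $1-1.648\sqrt Ne^{-\sqrt\epsilon(2k-1)/\kappa}$. This statement concerns a fixed number $k$ of steps, not the stopping rules of [1].

## 6. Conclusions

We have determined, up to a polynomial factor in $m$, the accuracy lost by a deterministic one-pass method that stores $m$ combinations of the Lanczos vectors. The optimal relative error in the smallest Ritz value is $\exp(-2\pi\sqrt m+O(\log m))$, and LBDNV attains it without any information on the spectrum. With one vector, never missing an exact null vector forces the LSQRNV recurrence, and no finite accuracy is possible. With three vectors, the residual norm can be kept within a factor $\sqrt2$ of the Krylov optimum.

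All results assume exact arithmetic, and we report no numerical experiments. The factor $m^9$ and the constants in Theorem 3.5 have not been optimized, so that theorem is asymptotic and does not recommend a value of $m$ for practice. We have not determined the true polynomial factor in (1.1), whether $\delta_2$ is finite, or the storage needed for several Ritz vectors at once.
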